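# Adaptive Bayes procedures for classes of linear functionals in inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a single posterior distribution can recover the members of a given class of linear functionals in a mildly ill-posed inverse problem with unknown Sobolev regularity. Up to factors $n^{o(1)}$, the best rate at which an adaptive posterior recovers each functional *separately* is the minimax rate for recovering all of them *simultaneously*, and this rate is given by an entropy formula. The lower bound covers every adaptive prior if the class is stable under truncation, and every class if posterior draws are nearly as smooth as the truth. For each class we construct a prior that attains the bound and also attains the exact minimax rate in $\ell_2$. The phenomenon is specific to Bayes' rule: adaptive plug-in estimators can be faster by a power of $n$.

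## 1. Introduction

A Bayesian analysis of an inverse problem is usually carried out only once. Point values, local averages and other linear functionals of the unknown are then all read off from the same posterior. In this paper we ask for which classes of functionals this can be done at the optimal rate when the smoothness of the unknown is not given, and how much is lost for the other classes.

We work in the sequence model
$$Y_i=\kappa_i\mu_i+n^{-1/2}Z_i,\qquad C_\kappa^{-1}i^{-p}\le\kappa_i\le C_\kappa i^{-p},\qquad i=1,2,\dots,\tag{1.1}$$
with $p\ge0$, $\mu\in\ell_2$ and independent standard normal $Z_i$. Over a Sobolev ball of regularity $\beta$, the minimax rate for $\mu$ is $n^{-\beta/(1+2\beta+2p)}$. For a functional $L\mu=\sum l_i\mu_i$ with $|l_i|\asymp i^{-q-1/2}$ and $-\beta<q<p$, it is $n^{-(\beta+q)/(2\beta+2p)}$. If $\beta$ is known, one Gaussian prior attains the latter rate for every such $L$ [13], so the number of functionals plays no role.

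Knapik, Szabó, van der Vaart and van Zanten [12] proved that empirical and hierarchical Bayes choices of the prior regularity adapt to $\beta$ in $\ell_2$. They conjectured that these methods give only the rate $n^{-(\beta+q)/(1+2\beta+2p)}$ for functionals. Szabó [19] established this for the empirical Bayes method over hyperrectangles. Further failures of particular priors appear in [2, 18], and positive results for the supremum norm or for smooth functionals in [1, 8, 10, 16].

Closest to our question are Bickel and Ritov [5] and Ritov et al. [17]. They show that no plug-in estimator is both globally minimax and $\sqrt n$-consistent for all bounded functionals, although small classes can be accommodated; see also [7]. These results leave open where between the two extremes the failure begins, how large it is, and whether Bayes procedures suffer more than others.

We answer these three questions. To each class $\mathcal L$ we attach a rate $r_n$, defined by entropy numbers, which is within logarithmic factors of the minimax rate for the loss $\sup_{L\in\mathcal L}|L\hat\mu-L\mu|$. Under a mild condition on either the class or the prior, an adaptive posterior cannot beat $r_n$ by a power of $n$, even if its marginals are judged one at a time. Conversely, a suitable prior attains $r_n$ up to logarithmic factors. Thus an adaptive Bayesian pays the full price of multiplicity for all the questions that might be asked, even if only one of them is.

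The lower bound rests on the following mechanism. An adaptive prior must put substantial mass near zero. By an identity between entropy and estimation error, its posterior mean is then not much longer than the true signal, on average over the noise level. An estimator that is this short, and accurate for each $L$ separately, carries enough information to locate the signal for all $L$ at once. Duality of metric entropy turns this into a bound on the size of $\mathcal L$.

Section 2 states the results and Section 3 illustrates them. The proofs are in Sections 4–7, and Section 8 contains auxiliary lemmas.

### 1.1. Notation

The parameter $n\ge1$ is real. A *prior* is a Borel probability measure on $\ell_2$ that does not depend on $n$. Expectation under the true $\mu_0$ is denoted by $\mathrm E_0$. We put $\|\mu\|_\beta^2=\sum i^{2\beta}\mu_i^2$ and $\|\mu\|=\|\mu\|_0$. Throughout, $\theta=(\kappa_i\mu_i)$ and $\theta_0=(\kappa_i\mu_{0,i})$.

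For $j\ge0$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$. We write $x_F$ for the restriction of a sequence to an index set $F$, and $x_{[j]}=x_{I_j}$. Finite vectors are padded with zeros.

For a bounded set $V\subset\mathbb R^N$, the entropy number $e_k(V)$ is the smallest $\delta$ such that $2^{k-1}$ closed Euclidean balls of radius $\delta$ cover $V$. If $V=-V$, then $e_1(V)=\sup_V\|v\|$. The symbols $\lesssim$ and $\asymp$ hide constants free of $n,j,k,L$ and $\mu_0$. We abbreviate $b_n=\log\log n$.

## 2. Main results

### 2.1. Description of the rates and of the prior

A *class of order* $q\in\mathbb R$ is a set $\mathcal L$ of functionals $L\mu=\sum l_i\mu_i$, not all zero, with $\sup_{L\in\mathcal L}\|l_{[j]}\|\lesssim2^{-jq}$. The series is summed block by block, and $|L\mu-L\mu_0|$ is infinite if it diverges. Unless stated otherwise, $\beta>0\vee(-q)$ and $R>0$.

A *procedure* assigns to $(n,Y)$ a probability measure $Q(\cdot\mid Y)$ on $\ell_2$. Posteriors, empirical Bayes posteriors and point estimators are examples. We call $\varepsilon_n$ a *marginal rate* for $\mathcal L$ if
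$$\sup_{\|\mu_0\|_\beta\le R}\ \sup_{L\in\mathcal L}\ \mathrm E_0\,Q\big(|L\mu-L\mu_0|>\varepsilon_n\mid Y\big)\to0.\tag{2.1}$$
The supremum over $L$ is outside the expectation, so nothing is required simultaneously. We call the procedure *adaptive at zero* if, for $\mu_0=0$ and every $\eta>0$,
$$\mathrm E_0\,Q\big(n\|\theta\|^2>n^{\eta}\mid Y\big)\to0.\tag{2.2}$$
Zero lies in every Sobolev ball. Hence (2.2) holds for any procedure that adapts to all these balls in $\ell_2$ up to slowly varying factors, in particular for those of [12]. We apply both terms to a prior when they hold for its posterior.

With $v_i=l_i/\kappa_i$ we have $L\mu=\sum_j\langle v_{[j]},\theta_{[j]}\rangle$. Define
$$V_j=\{\pm v_{[j]}:L\in\mathcal L\},\qquad r_n=\sup_{j\ge0}\ \sup_{k\ge1}\ e_k(V_j)\Big(\sqrt{k/n}\wedge2^{-j(\beta+p)}\Big).\tag{2.3}$$
Let $r_n^*$ be the infimum of all $\varepsilon$ for which some, possibly randomized, estimator satisfies $\sup_{L\in\mathcal L}|L\hat\mu-L\mu_0|\le\varepsilon$ with probability at least $4/5$ whenever $\|\mu_0\|_\beta\le R$.

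**Lemma 2.1.** *For every class of order $q$ we have $r_n\lesssim r_n^*\lesssim r_n\log^2n$.*

We now construct a prior from nets of the sets $V_j$. For $1\le m\le j$, let $A_{j,m}$ be the set of centres of a covering that attains $e_{2^m}(V_j)$, and let $A_{j,0}=\{0\}$. Let $D_{j,m}$ consist of the unit vectors $\pm(a-a')/\|a-a'\|$ with $a\in A_{j,m}$, $a'\in A_{j,m-1}$ and $a\ne a'$. Let $D_{j,j+1}$ be a symmetric $1/2$-net of the unit sphere of $\mathbb R^{I_j}$ with at most $2\cdot5^{2^j}$ points. In all cases $|D_{j,m}|\le4^{2^m}$.

To each index $\iota=(j,m,u,\nu)$ with $j\ge0$, $1\le m\le j+1$, $u\in D_{j,m}$ and $\nu\in\mathbb Z$, attach
$$h_\iota=2^\nu u,\qquad w_\iota=(j+1)^{-4}(|\nu|+1)^{-4}\,64^{-2^m}.$$
Take independent geometric variables with $\mathrm P(N_\iota\ge k)=w_\iota^k$ for $k\ge0$. Almost surely only finitely many are nonzero. The prior $\Pi_{\mathcal L}$ is the law of $\mu$ when
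$$\theta=\sum_\iota N_\iota h_\iota.\tag{2.4}$$
It does not depend on $n$, $\beta$ or $R$.

### 2.2. Adaptation and contraction rates for a class of functionals

For the lower bound we must prevent the posterior from offsetting its error in one block by very rough components in another. Either of the following conditions does this.

**Assumption 2.2.** At least one of the following holds.

(a) For every $L\in\mathcal L$ and $j\ge0$, the functional with coefficients $l_{[j]}$ is a linear combination of two members of $\mathcal L$, with weights in $[-1,1]$.

(b) For every $\zeta>0$, $\ \sup_{\|\mu_0\|_\beta\le R}\mathrm E_0\Pi\big(\|\mu\|_{\beta-\zeta}>n^\zeta\mid Y\big)\to0$.

Condition (a) does not involve the prior. It holds if $\mathcal L$ is closed under truncation of the series, or under changes of sign of the coefficients. Condition (b) does not involve the class. It holds if the posterior is uniformly consistent in the Sobolev norms of order less than $\beta$.

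**Theorem 2.3.** *Let $\mathcal L$ be a class of order $q$, and let $\Pi$ be a prior that is adaptive at zero. Suppose that Assumption 2.2 holds and that $\varepsilon_n$ is a nonincreasing marginal rate. Then for every $\eta>0$ and all large $n$,*
$$\varepsilon_n\ge n^{-\eta}\,r_n.$$
*Under (a) we also have, for all large $n$,*
$$\varepsilon_n\gtrsim e_k(V_j)\sqrt{k/n}\qquad\text{whenever } n^\eta\le k\le n2^{-2j(\beta+p)}.\tag{2.5}$$

The prior (2.4) attains this bound.

**Theorem 2.4.** *Let $\mathcal L$ be any class of order $q$. For every $\beta$ and $R$ there is a constant $M$ such that the posterior of $\Pi_{\mathcal L}$ gives expected mass tending to one, uniformly over $\|\mu_0\|_\beta\le R$, to the set where*
$$\|\mu-\mu_0\|\le Mn^{-\frac{\beta}{1+2\beta+2p}},\qquad\|\mu\|_\beta\le M,\qquad\sup_{L\in\mathcal L}|L\mu-L\mu_0|\le Mr_n\log^2n.$$
*The first two bounds hold for all $\beta>0$.*

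In particular $\Pi_{\mathcal L}$ is adaptive at zero and satisfies (b). For every class, the best marginal rate among such priors is therefore $r_n^*\,n^{o(1)}$. Under (a) the same is true among all priors that are adaptive at zero. We make no claim when both (a) and (b) fail. The prior $\Pi_{\mathcal L}$ is meant as a theoretical construction, not as a computational proposal.

The two theorems identify the classes for which the minimax exponent of a single functional can be retained.

**Corollary 2.5.** *Let $\mathcal L$ be of order $q\le p$. The following statements are equivalent.*

(i) *Some prior that is adaptive at zero satisfies Assumption 2.2 and has marginal rate $n^{\eta-(\beta+q)/(2\beta+2p)}$, for all $\beta$, $R$ and $\eta>0$.*

(ii) *For every $\eta>0$, $\ \mathrm E\sup_{L\in\mathcal L}\big|\sum_{i\in I_j}l_iZ_i\big|\lesssim2^{-j(q-\eta)}$.*

### 2.3. Discussion on non-Bayesian procedures

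One might suspect that Theorem 2.3 only reflects the use of one estimate for all functionals. This is not so. For $0<d\le1$, let $I_j'$ consist of the first $n_j=\lceil2^{jd}\rceil$ elements of $I_j$. Let $\mathcal L_{q,d}$ be the class of all functionals supported on $\bigcup_jI_j'$ with $\|l_{[j]}\|\le2^{-jq}$. This class satisfies (a).

**Theorem 2.6.** *Consider nonincreasing marginal rates for $\mathcal L_{q,d}$.*

(i) *If $q<p+d/2$, the best rate among priors that are adaptive at zero is of the exact order*
$$n^{-(\beta+q)/(d+2\beta+2p)}.$$
*One prior attains it for all $\beta$ and $R$.*

(ii) *If $q<p+d/4$, there is an estimator $\hat\mu$, adaptive at zero and free of $\beta,R,q$ and $L$, with a marginal rate of the order*
$$(\log\log n)^{1/4}\,n^{-(\beta+q)/(d/2+2\beta+2p)}.$$
*If $d(1/2+2\beta+p)\le2\beta$, it also attains the minimax rate in $\ell_2$, in probability.*

(iii) *Every marginal rate of a procedure that is adaptive at zero is $\gtrsim n^{-(\beta+q)/(d/2+2\beta+2p)}$.*

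Thus plugging in adds $d/2$ to the denominator of the exponent, and using a posterior adds another $d/2$. For $d=1/2$ and $\beta\ge1/4+p/2$, the estimator in (ii) is as good as any posterior in $\ell_2$. For the functionals it is polynomially better than every adaptive posterior.

## 3. Illustration

Many priors in use are invariant under changes of sign of the coordinates $\mu_i$. This holds for the hierarchical prior of [12], and for sieve, spike-and-slab and heavy-tailed priors with symmetric coordinates. Such a prior treats a functional and all its sign changes alike, so it pays for a large class even when only one functional is of interest.

**Corollary 3.1.** *Let $\Pi$ be sign invariant and adaptive at zero. Suppose that $|l_i|\lesssim i^{-q-1/2}$, and that $\|l_{[j]}\|\gtrsim2^{-jq}$ for large $j$. Then every nonincreasing marginal rate for the single functional $L$ is $\gtrsim n^{-(\beta+q)/(1+2\beta+2p)}$.*

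This is the rate conjectured in Section 2.3 of [12]. We obtain it as a worst case over the ball, rather than at one truth along a subsequence, and for all sign invariant adaptive priors.

For example, let the $\mu_i$ be trigonometric Fourier coefficients, let $\beta>1/2$, and let $\mathcal L$ be the class of point evaluations, so that $q=-1/2$. At any given point, sign invariant adaptive priors are limited to the rate $n^{-(\beta-1/2)/(1+2\beta+2p)}$. However, the expected maximum in Corollary 2.5 is that of a Gaussian trigonometric polynomial, and is $O(\sqrt{j2^j})$. Hence $\Pi_{\mathcal L}$ attains $n^{-(\beta-1/2)/(2\beta+2p)+o(1)}$ at all points together.

As a second example take $\mathcal L_{q,1}$ with $p<q<p+1/2$. The unbiased estimators $\langle v,Y\rangle$ have variances $O(1/n)$ uniformly over this class. Yet the rate in Theorem 2.6(i) is polynomially slower than $n^{-1/2}$, however large $\beta$ is. So no adaptive prior satisfies one-dimensional Bernstein–von Mises theorems uniformly over this class and a Sobolev ball. For $p=0$, the smoothness threshold $1/2$ of the simultaneous theorems in [8, 16] therefore persists for adaptive priors when the functionals are examined one by one.

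## 4. Proof of Theorem 2.3

Let $\rho_j=c_02^{-j(\beta+p)}$, where $c_0\in(0,1]$ is so small that
$$\sum_j\|\theta_{0,[j]}\|^2/\rho_j^2\le4\tag{4.1}$$
implies $\|\mu_0\|_\beta\le R$. Put $a_{j,k}=\sqrt{k/n}\wedge\rho_j$, and let $j_*$ be the largest $j$ with $n\rho_j^2\ge1$.

Here and in later sections $j_1=\lceil C_1\log n\rceil$, with $C_1$ so large that $2^{j_1(\beta+p)}\ge n$ and $2^{j_1(\beta+q)/2}\ge n^2$. Fix $\eta\in(0,1)$ and put $k_0=n^\eta$. All statements below hold for $n$ beyond a threshold that does not depend on $j$ or $k$.

### 4.1. Reduction to finitely many coordinates

For $v_{[j]}\ne0$, compare the truths $\theta_0=0$ and $\theta_0=a_{j,1}v_{[j]}/\|v_{[j]}\|$. The corresponding laws of $Y$ are within total variation distance $1/2$, and the two values of $L$ differ by $a_{j,1}\|v_{[j]}\|$. Once the left side of (2.1) is below $1/4$, this forces
$$e_1(V_j)\,a_{j,1}\le2\varepsilon_n\qquad\text{for all } j.\tag{4.2}$$
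In particular $\varepsilon_n\gtrsim n^{-1/2}$.

For a union $F$ of blocks $I_j$ with $j\le j_*$, let $V=\{\pm v_F:L\in\mathcal L\}$. Define a norm on $\mathbb R^F$ and its dual by
$$|x|_k^2=\sum_j\|x_{[j]}\|^2/a_{j,k}^2,\qquad(|u|_k^*)^2=\sum_ja_{j,k}^2\|u_{[j]}\|^2.$$
We shall choose $F$, a prior $\Pi'$ and numbers $\varepsilon'$, $A\ge1$ and $k_1$. Write $\Pi'_t$ for the posterior when $n$ is replaced by $t$ in (1.1), and $\hat\theta_t$ for the corresponding posterior mean of $\theta$. The choices will have the following properties.

**(H1)** For $t\in[n,2n]$, $u\in V-V$ and $\theta_0\in\mathbb R^F$ satisfying (4.1),
$$\|u\|\le\sqrt n\,\varepsilon',\qquad\mathrm E_0\Pi'_t\big(|\langle u,\theta-\theta_0\rangle|>\varepsilon'\mid Y\big)\le1/40.$$

**(H2)** $\Pi'(n\|\theta\|^2\le k_0)\ge e^{-k_0}$.

**(H3)** For $1\le k\le k_1$, the vector $z=(\hat\theta_t)_F$ satisfies $|z|_k^2\le(n/k)\|z\|^2+A^2$.

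*Case (a).* Fix $j\le j_*$ and take $F=I_j$, $\Pi'=\Pi$, $\varepsilon'=4\varepsilon_n$, $A=1$ and $k_1=n\rho_j^2$. Each $u\in V-V$ represents a combination of four members of $\mathcal L$ with weights in $[-1,1]$. So (H1) follows from (2.1) and (4.2). Lemma 8.1 gives (H2), and (H3) is immediate.

*Case (b).* Take $F=\bigcup_{j\le j_*}I_j$, $\varepsilon'=n^\eta\varepsilon_n$, $A=n^\eta$ and $k_1=n$. Let $\Pi'$ be $\Pi$ conditioned on $G=\{\|\mu\|_{\beta-\zeta}\le(2n)^\zeta\}$. On $G$ we have $\|\theta_{[j]}\|\lesssim n^\zeta2^{j\zeta}\rho_j$. We can therefore fix $0<\zeta\le1\wedge\frac{\beta+q}2$ so small that
$$\|\theta_{[j]}\|\le n^{\eta/2}\rho_j\qquad\text{on } G,\text{ for } j\le j_1.$$
The posterior mean inherits these bounds. This gives (H3), because $a_{j,k}^{-2}\le n/k+\rho_j^{-2}$ and $j_*\le j_1$.

By (4.2), on $G$ we also have
$$\sum_{j>j_*}|\langle v_{[j]},\theta_{[j]}\rangle|\le2j_1n^{\eta/2}\varepsilon_n+O(1/n)=o(\varepsilon').$$
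Furthermore $\Pi_t'(B\mid Y)\le\Pi_t(B\cap G\mid Y)+\Pi_t(G^c\mid Y)$ for every $B$. So the probability bound in (H1) follows from (2.1) and (b). By (4.2), $\|u\|\le4\sqrt{n(j_*+1)}\,\varepsilon_n$, which completes (H1). Lemma 8.1 gives (H2).

### 4.2. Bounds for the posterior mean

Let $1\le k\le k_1$, and let $\theta_0\in\mathbb R^F$ satisfy $|\theta_0|_k\le1$. Then $n\|\theta_0\|^2\le k$. Let $P_{\theta_0}$ be the law of $(\hat\theta_T)_F$ under $\theta_0$, where $T$ is uniform on $[n,2n]$. By data processing,
$$\mathrm{KL}(P_{\theta_0},P_0)\le n\|\theta_0\|^2\le k.\tag{4.3}$$
Lemma 8.2 and (H2) give
$$\int_n^{2n}\mathrm E_0\|\hat\theta_t-\theta_0\|^2\,dt\le2\big(\sqrt k+\sqrt{k_0}\big)^2+2k_0\le6(k+k_0).$$
Hence $n\int\|z\|^2\,dP_{\theta_0}(z)\le14(k+k_0)$, and by (H3)
$$\int|z|_k^2\,dP_{\theta_0}(z)\le15\,(A^2+k_0/k).\tag{4.4}$$

Next we transfer (H1) from posterior draws to the posterior mean. Fix $t\in[n,2n]$ and a nonzero $u\in V-V$. Put
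$$h=\frac{u}{\sqrt t\,\|u\|},\qquad X=t\langle h,\theta-\theta_0\rangle,\qquad x=1+\frac{\sqrt t\,\varepsilon'}{\|u\|}.$$
Since $\rho_j\ge n^{-1/2}$ on $F$, the truth $\theta_0+h$ satisfies (4.1). If $Y$ is generated by $\theta_0$, then $Y+h$ is generated by $\theta_0+h$. By (H1) and Markov's inequality, $\Pi'_t(X\le x\mid Y+h)\ge1/2$ with probability at least $19/20$.

By Bayes' formula, $\Pi'_t(\cdot\mid Y+h)$ has density proportional to $e^X$ relative to $\Pi'_t(\cdot\mid Y)$. So on this event
$$\int e^X\,d\Pi'_t(\cdot\mid Y)\le2\int_{X\le x}e^X\,d\Pi'_t(\cdot\mid Y)\le2e^x.$$
Jensen's inequality now gives $\langle u,\hat\theta_t-\theta_0\rangle\le\varepsilon'+2\|u\|/\sqrt t\le3\varepsilon'$. The same applies to $-u$, so
$$P_{\theta_0}\big(z:|\langle u,z-\theta_0\rangle|>3\varepsilon'\big)\le1/10\qquad\text{for each } u\in V-V.\tag{4.5}$$

### 4.3. Bound for the entropy

Let $K$ be the constant of Lemma 8.3 and put $D=3K\varepsilon'$. We claim that whenever $4^m\le k_1$, the set $V$ can be partitioned into at most
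$$\exp\Big(15K\sum_{i=1}^m(A^24^i+k_0)\Big)$$
cells of $|\cdot|^*_{4^m}$-diameter at most $D/2$.

For $m=0$ one cell suffices, since $|u|_1^*=\|u\|/\sqrt n\le\varepsilon'$ on $V-V$. Suppose the claim holds for $m-1$, and let $k=4^m$. Because $|\cdot|_k^*\le2|\cdot|^*_{k/4}$, each existing cell lies in a translate of $U=\{u\in V-V:|u|_k^*\le D\}$. By (4.3)–(4.5) and Lemma 8.3, $U$ is covered by $\exp(15K(A^2k+k_0))$ balls of $|\cdot|_k^*$-radius $D/4$. This proves the claim.

If $I_j\subset F$ and $4^m\le n\rho_j^2$, then $a_{j,4^m}=2^m/\sqrt n$. Projecting the cells onto $I_j$, we find a constant $K'\ge c_0^{-2}$ such that
$$e_k(V_j)\le D\sqrt n\,2^{-m}\qquad\text{if } 4^m\le n\rho_j^2\ \text{ and }\ k\ge K'(A^24^m+k_0\log n).\tag{4.6}$$

Write $k'=k\wedge n2^{-2j(\beta+p)}$, so that the terms in (2.3) are $e_k(V_j)\sqrt{k'/n}$. There are three cases.

1. If $j>j_*$, the term is at most $2\varepsilon_n/c_0$, by (4.2).
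2. If $j\le j_*$ and $k'<2K'(A^2+k_0\log n)$, the term is at most $2\sqrt{k'}\,\varepsilon_n\lesssim n^\eta\varepsilon_n$, again by (4.2).
3. Otherwise, let $m\ge0$ be the largest integer with $2K'A^24^m\le k'$. Then (4.6) applies, and shows that the term is $\lesssim A\varepsilon'$.

Thus $r_n\lesssim n^{2\eta}\varepsilon_n$. Under (a) we have $A\varepsilon'=4\varepsilon_n$, and the third case occurs whenever $n^{2\eta}\le k\le n2^{-2j(\beta+p)}$. Since $\eta$ is arbitrary, both assertions follow. ∎

## 5. Proof of Theorem 2.4

Write $\Pi=\Pi_{\mathcal L}$ and $\Delta_j=(\theta-\theta_0)_{[j]}$. In this section "with high probability" means with probability tending to one under the joint law of $Y$ and a posterior draw, uniformly over $\|\mu_0\|_\beta\le R$.

### 5.1. Bounds along the directions of the prior

We use a change of variable in the posterior, in the spirit of [9, 10]. The geometric law has no memory, so $w_\iota\int g(\theta+h_\iota)\,d\Pi\le\int g(\theta)\,d\Pi$ for all $g\ge0$. Taking for $g$ the likelihood $\exp(n\langle\theta,Y\rangle-n\|\theta\|^2/2)$ gives
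$$\int e^{n\langle h_\iota,Y-\theta\rangle}\,d\Pi(\cdot\mid Y)\le w_\iota^{-1}e^{n\|h_\iota\|^2/2}.\tag{5.1}$$

Let $j\le j_1$, $u\in D_{j,m}$ and $x=\sqrt{8(2^m+b_n)}$. Choose $\nu$ such that $\lambda=2^\nu\sqrt n\in[x,2x)$. Then $|\nu|\lesssim\log n$, and so $w_\iota^{-1}\lesssim64^{2^m}\log^8n$. By (5.1),
$$\Pi\big(\sqrt n\langle u,Y-\theta\rangle>2x\mid Y\big)\le w_\iota^{-1}e^{\lambda^2/2-2\lambda x}\le w_\iota^{-1}e^{-12(2^m+b_n)}.$$
The event $\sqrt n\langle u,\theta_0-Y\rangle>2x$ has probability at most $e^{-2x^2}$, which is smaller still. The sum of these bounds over $u$, $m$ and $j\le j_1$ is $O(\log^{-3}n)$. The sets $D_{j,m}$ are symmetric, so with high probability
$$|\langle u,\Delta_j\rangle|\le12\sqrt{(2^m+b_n)/n}\qquad\text{for all } j\le j_1,\ 1\le m\le j+1,\ u\in D_{j,m}.\tag{5.2}$$
The case $m=j+1$ yields
$$\|\Delta_j\|\le24\sqrt{(2^{j+1}+b_n)/n},\qquad j\le j_1.\tag{5.3}$$

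### 5.2. Bounds for the blocks

Here we use the summability of the square roots of the prior weights, a device from [4]. The blocks are independent under both prior and posterior. Let $\pi_j$ be the prior mass function of $\theta_{[j]}$. The indices belonging to block $j$ satisfy
$$\sum_\iota\sqrt{w_\iota}\le(j+1)^{-2}\sum_{\nu\in\mathbb Z}(|\nu|+1)^{-2}\sum_{m\ge1}2^{-2^m}\le(j+1)^{-2}.$$
Comparing each configuration $(N_\iota)$ with the zero configuration, we obtain
$$\sum_{x\ne0}\sqrt{\pi_j(x)/\pi_j(0)}\le\prod_\iota(1-\sqrt{w_\iota})^{-1}-1\le7(j+1)^{-2}.$$
The posterior mass of $x$ is at most the square root of its posterior odds against $0$. Therefore
$$\mathrm E_0\pi_j(x\mid Y)\le\sqrt{\pi_j(x)/\pi_j(0)}\,\exp\big(n\langle x,\theta_0\rangle/2-n\|x\|^2/8\big).$$
The exponent is nonpositive if $\|x\|>4\|\theta_{0,[j]}\|$.

Let $j_0$ be the largest $j$ with $2^{j(1+2\beta+2p)}\le n$. Since $j_0\to\infty$, with high probability
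$$\|\theta_{[j]}\|\le4\|\theta_{0,[j]}\|\qquad\text{for all } j\ge j_0.\tag{5.4}$$
Use (5.3) for $j<j_0$ and (5.4) for $j\ge j_0$. For $s\in\{0,\beta\}$ this gives
$$\|\mu-\mu_0\|_s^2\lesssim\sum_{j<j_0}2^{2j(s+p)}\frac{2^j+b_n}{n}+2^{-2j_0(\beta-s)}R^2\lesssim2^{-2j_0(\beta-s)}.$$
These are the first two assertions. Their proof used only $j_0\le j_1\lesssim\log n$, so they hold for all $\beta>0$. The case $s=\beta$ also gives
$$\|\Delta_j\|\lesssim2^{-j(\beta+p)}\qquad\text{for all } j.\tag{5.5}$$

### 5.3. Chaining

Let $j\le j_1$ and $v\in V_j$, and approximate $v$ successively in $A_{j,0},\dots,A_{j,m}$. By (5.2), for any $0\le m\le j$,
$$|\langle v,\Delta_j\rangle|\le24\sum_{i=1}^me_{2^{i-1}}(V_j)\sqrt{(2^i+b_n)/n}+e_{2^m}(V_j)\|\Delta_j\|.\tag{5.6}$$
Take the largest $m\le j$ with $2^m\le n2^{-2j(\beta+p)}$, or $m=0$ if there is none. The sum in (5.6) is then
$$\lesssim r_n\sum_{i=1}^m\sqrt{1+b_n2^{-i}}\lesssim r_n\log n.$$
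Moreover $\|\Delta_j\|\lesssim\sqrt{b_n}\,\big(\sqrt{2^m/n}\wedge2^{-j(\beta+p)}\big)$. This follows from (5.5) if $m<j$, and from (5.3) and (5.5) if $m=j$. So the last term in (5.6) is $\lesssim r_n\sqrt{b_n}$.

The blocks $j\le j_1$ therefore contribute $O(r_n\log^2n)$ to $|L\mu-L\mu_0|$, uniformly in $L$. By (5.5), the other blocks contribute at most a multiple of $\sum_{j>j_1}2^{-j(\beta+q)}\lesssim1/n$. This is negligible, because $r_n\gtrsim n^{-1/2}$. ∎

## 6. Proofs of Lemma 2.1 and the corollaries

*Proof of Lemma 2.1.* For the upper bound, use a posterior draw from Theorem 2.4 as the estimator.

For the lower bound let $\varepsilon>r_n^*$, and consider the ball of radius $ca_{j,k}$ in $\mathbb R^{I_j}$, with $c\le1$. Suppose that it contains $H$ points at mutual distances greater than $2\varepsilon$ in the seminorm $\sup_{v\in V_j}|\langle v,\cdot\rangle|$. An estimator then identifies each of them with probability at least $4/5$, and Fano's inequality gives $\log H\le c^2k+1$.

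By (8.2), $V_j$ is covered by $\exp(C_0(c^2k+1))$ balls of radius $2C_0\varepsilon/(ca_{j,k})$. With $c^2=1/(4C_0)$ this shows $e_k(V_j)a_{j,k}\lesssim\varepsilon$ for all $k$ above an absolute constant. The two-point argument for (4.2) covers the remaining $k$. ∎

*Proof of Corollary 2.5.* Let $g_j=\mathrm E\sup_{v\in V_j}\langle v,Z\rangle$. By the contraction principle, (ii) is equivalent to $g_j\lesssim2^{j(p-q+\eta)}$ for all $\eta>0$. The inequalities of Sudakov and Dudley [15], in dimension $2^j$, give
$$\sup_k\sqrt k\,e_k(V_j)\lesssim g_j\lesssim(j+1)\max_{k\le2^j}\sqrt k\,e_k(V_j).$$
Under (ii) it follows that
$$r_n\lesssim\sup_j\big(2^{j(p-q+\eta)}n^{-1/2}\wedge2^{-j(\beta+q)}\big)\lesssim n^{-(\beta+q)/(2\beta+2p+2\eta)},$$
and Theorem 2.4 gives (i).

Under (i), Theorem 2.3 gives $r_n\lesssim n^{\eta-(\beta+q)/(2\beta+2p)}$ for every $\eta>0$. For $k\le2^j$, evaluate this at $n=k2^{2j(\beta+p)}$ to obtain
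$$\sqrt k\,e_k(V_j)\lesssim2^{j(p-q)}\,2^{j(p-q)/(2\beta+2p)}\,2^{j\eta(1+2\beta+2p)}.$$
Choosing first $\beta$ large and then $\eta$ small proves (ii). ∎

*Proof of Corollary 3.1.* The prior, the noise and the Sobolev ball are sign invariant. Hence a marginal rate for $L$ is also one for the class of all sign changes of $L$, and this class satisfies (a).

For large $j$, a fixed positive fraction of the indices $i\in I_j$ have $|v_i|\gtrsim2^{j(p-q-1/2)}$. The Varshamov–Gilbert bound then gives $e_k(V_j)\gtrsim2^{j(p-q)}$ for $k=\lceil c2^j\rceil$ and some $c\in(0,1)$. Apply (2.5) with the largest $j$ such that $2^{j(1+2\beta+2p)}\le n$. ∎

## 7. Proof of Theorem 2.6

(i). Comparison of volumes gives $e_k(V_j)\asymp2^{j(p-q)}2^{-k/n_j}$. Let $\bar\jmath$ be the largest $j$ with $n_j\le n2^{-2j(\beta+p)}$. The stated rate is of the order $2^{-\bar\jmath(\beta+q)}$. The lower bound is (2.5) with $j=\bar\jmath$ and $k=n_{\bar\jmath}$.

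For the upper bound use the prior (2.4). Apply (5.6) with $m=j$, together with (5.3), when $j\le\bar\jmath$. Apply (5.5) when $j>\bar\jmath$. The error is then at most a multiple of
$$\sum_{j\le\bar\jmath}2^{j(p-q)}\,\frac{\sqrt{n_j}+(j+1)\sqrt{b_n}}{\sqrt n}+\sum_{j>\bar\jmath}2^{-j(\beta+q)}\lesssim2^{-\bar\jmath(\beta+q)},$$
because $p-q+d/2>0$.

(ii). We retain coordinates as soon as their signal is detectable by a chi-square test, as in [11]. Put $x_j=2\log(j+2)$ and define
$$\hat J=\max\big\{j:n\|Y_{I_j'}\|^2>n_j+7\sqrt{n_jx_j}\big\},\qquad\hat J_0=\max\big\{j:n\|Y_{[j]}\|^2>3\cdot2^j\big\},$$
where $\max\emptyset=0$. Let $\hat\mu_i=Y_i/\kappa_i$ for $i$ in $\bigcup_{j\le\hat J}I_j'\cup\bigcup_{j\le\hat J_0}I_j$, and let $\hat\mu_i=0$ otherwise.

By Lemma 8.1 of [6], a chi-square variable $X$ with $N$ degrees of freedom and noncentrality $\lambda$ satisfies each of the inequalities
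$$-2\sqrt{(N+2\lambda)x}\le X-N-\lambda\le2\sqrt{(N+2\lambda)x}+2x\tag{7.1}$$
with probability at least $1-e^{-x}$. In particular both maxima are almost surely finite. When $\mu_0=0$, the law of $\sqrt n\,\hat\mu$ does not depend on $n$, so (2.2) holds.

Let $j_2$ be the smallest $j$ with $C_\kappa^2R^2n2^{-2j(\beta+p)}\le2^{jd/2}$. Let $j_3\le j_2$ be defined likewise, with $2^j$ on the right. The upper bound in (7.1) shows that, with probability tending to one uniformly over the ball, $\hat J<j_2$ and $\hat J_0<j_3$. The lower bound with $x=2b_n$ shows that, in the same sense and for all $j<j_2$,
$$j>\hat J\ \Rightarrow\ n\|\theta_{0,I_j'}\|^2\lesssim\sqrt{n_jb_n}+b_n,\qquad j>\hat J_0\ \Rightarrow\ n\|\theta_{0,[j]}\|^2\lesssim2^j+b_n.$$

On these events
$$|L\hat\mu-L\mu_0|\lesssim\sum_{j<j_2}\frac{2^{j(p-q)}\big((n_jb_n)^{1/4}+\sqrt{b_n}\big)+|\langle v_{[j]},Z\rangle|}{\sqrt n}+2^{-j_2(\beta+q)}.$$
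Since $p-q+d/4>0$, the deterministic terms add up to $O(b_n^{1/4}2^{-j_2(\beta+q)})$. The sum of the random terms has an expectation of smaller order, uniformly in $L$. This gives the marginal rate.

On the same events $\|\hat\mu-\mu_0\|^2$ is bounded by a variable whose expectation is at most a multiple of $2^{-2j_3\beta}+2^{j_2(d+2p)}/n$. The first term is the squared minimax rate. The second is of no larger order if $d(1/2+2\beta+p)\le2\beta$.

(iii). Take the largest $j$ with $2^{j(d/2+2\beta+2p)}\le n$. For $\sigma\in\{-1,1\}^{I_j'}$ put
$$\theta_0=c\,n_j^{-1/4}\sigma/\sqrt n,\qquad v=c\,2^{j(p-q)}\sigma/\sqrt{n_j}.$$
For small $c>0$ the truth lies in the Sobolev ball and the functional lies in $\mathcal L_{q,d}$. Moreover $L\mu_0=\|v\|\,\|\theta_0\|\asymp2^{-j(\beta+q)}$.

The uniform mixture over $\sigma$ has a likelihood ratio, relative to $\mu_0=0$, with second moment $\cosh(c^2n_j^{-1/2})^{n_j}\le e^{c^4/2}$. So (2.2) remains true under the mixture. Since $n\|\theta_0\|^2$ grows like a power of $n$, a draw from the procedure satisfies $|L\mu|\le\|v\|\,\|\theta\|\le L\mu_0/2$ with mixture probability tending to one. Thus (2.1) forces $\varepsilon_n\ge L\mu_0/2$ for large $n$. ∎

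## 8. Auxiliary lemmas

**Lemma 8.1.** *Let $\Pi$ be adaptive at zero, and suppose that $\mathrm E_0\Pi(G_n\mid Y)\to1$ when $\mu_0=0$. Then for $\eta\in(0,1)$ and large $n$,*
$$\Pi\big(G_n\cap\{n\|\theta\|^2\le n^\eta\}\big)\ge e^{-n^\eta}.$$

*Proof.* Let $\mu_0=0$, and write $\mathrm E_\theta$ for expectation under $\theta$. For $0\le\phi\le1$, the Cauchy–Schwarz inequality gives $(\mathrm E_0\phi)^2\le e^{n\|\theta\|^2}\mathrm E_\theta\phi$. Since $\Pi(B)=\int\mathrm E_\theta\Pi(B\mid Y)\,d\Pi$, it follows that for every $B$ and $r>0$,
$$\Pi(B)\ge e^{-nr^2}\,\Pi(\|\theta\|\le r)\,\big(\mathrm E_0\Pi(B\mid Y)\big)^2.\tag{8.1}$$
The function $f(n)=\Pi(n\|\theta\|^2\le n^{\eta/2})$ is nonincreasing, and it is positive by (2.2). By (8.1) and (2.2), $f(n)\ge\frac14\exp(-2n^{\eta/2})f(n/2)$ for large $n$. Iteration gives $-\log f(n)\lesssim n^{\eta/2}$. Now apply (8.1) to the set in the statement, with $nr^2=n^{\eta/2}$. ∎

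The next lemma is a form of the identity between relative entropy and mismatched estimation error in [20]. Posterior means of coordinates exist for every prior. Indeed, for finitely supported $h$ the marginal likelihood at $Y+h$ is almost surely finite, so each coordinate has exponential posterior moments.

**Lemma 8.2.** *For any prior $\Pi$, any bounded Borel set $B$ of values of $\theta$ with $\Pi(B)>0$, and any $T>0$,*
$$\int_0^T\mathrm E_0\|\hat\theta_t-\theta_0\|^2\,dt\le T\sup_{\theta\in B}\|\theta-\theta_0\|^2-2\log\Pi(B).$$

*Proof.* Realize the observation at level $t$ as $\theta_0+W_t/t$, where $W$ is a sequence of independent Brownian motions. Put
$$M_t=\int\exp\big(\langle\theta-\theta_0,W_t\rangle-t\|\theta-\theta_0\|^2/2\big)\,d\Pi.$$
Suppose first that $\|\theta\|$ is bounded under $\Pi$. Then $dM_t=M_t\langle\hat\theta_t-\theta_0,dW_t\rangle$ and $M_0=1$. By Itô's formula, the left side of the assertion equals $-2\mathrm E\log M_T$. Restricting the integral in $M_T$ to $B$ and applying Jensen's inequality gives the bound.

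In general, condition $\Pi$ on $\{\|\theta\|\le m\}$ and let $m\to\infty$. The posterior means converge coordinatewise, and Fatou's lemma applies. ∎

We also use the duality theorem of Artstein, Milman and Szarek [3]. Let $N(S,S')$ be the number of translates of $S'$ needed to cover $S$. There is an absolute constant $C_0\ge1$ such that, in every dimension, for the Euclidean unit ball $B$, every symmetric convex body $S$ with polar $S^\circ$, and every $\delta>0$,
$$\log N(S,C_0\delta B)\le C_0\log N(B,\delta S^\circ).\tag{8.2}$$
For a bounded symmetric set, we apply this to its closed convex hull within its linear span.

**Lemma 8.3.** *There is an absolute constant $K\ge1$ with the following property. Let $|\cdot|$ be an inner product norm on $\mathbb R^N$ with dual norm $|\cdot|^*$. Let $A,k\ge1$ and $D\ge K\varepsilon>0$, and let $U$ be a symmetric set on which $|u|^*\le D$. Suppose that probability measures $P_x$, indexed by $|x|\le1$, satisfy*
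$$\mathrm{KL}(P_x,P_0)\le k,\qquad\int|z|^2\,dP_x\le A^2,\qquad\sup_{u\in U}P_x\big(|\langle u,z-x\rangle|>\varepsilon\big)\le\tfrac1{10}.$$
*Then $U$ is covered by $\exp(KA^2k)$ balls of $|\cdot|^*$-radius $D/4$.*

*Proof.* After a linear change of coordinates both norms are Euclidean. Put $\gamma=D/(8C_0)$ and $J=\lceil(320C_0A)^2\rceil$. Let $x_1,\dots,x_H$ be a maximal set in the unit ball with $\sup_{u\in U}\langle u,x_i-x_{i'}\rangle>2\varepsilon+\gamma$ for $i\ne i'$.

We show that $J$ independent draws from $P_{x_i}$ identify $i$, by a margin argument as in [14]. Let $\mathcal F$ consist of the functions
$$z\mapsto0\vee\Big(\frac{\langle u,z\rangle-b}{\gamma}\wedge1\Big),\qquad|u|\le D,\quad|b|\le D.$$
Suppose that $u\in U$ and $\langle u,x_i-x_{i'}\rangle>2\varepsilon+\gamma$. The function with $b=\langle u,x_{i'}\rangle+\varepsilon$ has mean at least $9/10$ under $P_{x_i}$ and at most $1/10$ under $P_{x_{i'}}$. So the laws $P_{x_i}$ are at mutual distances at least $4/5$ in the supremum norm over $\mathcal F$.

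Let $\mathbb P_J$ be the empirical measure of $J$ draws $z_1,\dots,z_J$ from $P_x$, and let $\xi_1,\dots,\xi_J$ be independent random signs. Symmetrization and the contraction inequality [15, Theorem 4.12] give
$$\mathrm E\sup_{f\in\mathcal F}|\mathbb P_Jf-P_xf|\le\frac{4D}{\gamma J}\Big(\mathrm E\Big|\sum_s\xi_sz_s\Big|+\mathrm E\Big|\sum_s\xi_s\Big|\Big)\le\frac{8AD}{\gamma\sqrt J}\le\frac15.$$
With probability at least $1/2$ this supremum is less than $2/5$, and then the nearest of the laws $P_{x_i}$ is the true one. Fano's inequality yields $\log H\le2(Jk+\log2)\le4Jk$.

By maximality, $H$ translates of $(2\varepsilon+\gamma)U^\circ$ cover the unit ball. By (8.2), $U$ is covered by $\exp(4C_0Jk)$ balls of radius $C_0(2\varepsilon+\gamma)$. This radius is at most $D/4$ if $K\ge16C_0$, and $4C_0J\le KA^2$ for a sufficiently large absolute $K$. ∎
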